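\documentclass[english,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newtheorem{definitn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\df}{\operatorname{def}}

\begin{document}

\title{The Smallest Secrecy Gain of Lattices from Binary Self-Dual Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belfiore and Sol\'e showed by averaging that some unimodular lattices have a
secrecy gain exponential in the dimension $n$. We prove lower bounds for
\emph{every} lattice obtained from a binary self-dual code by Construction~A,
and we give matching examples. If such a lattice meets the nearest copy of
$\Z^n$ in a sublattice of index $\iota$, its secrecy gain lies between
$\iota^{1/4000}$ and $\iota$. Over self-dual codes of minimum distance at least
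$d$, with $d$ even, the smallest gain has order $n^{\lfloor (d-2)/4\rfloor}$ for
fixed $d\ge4$. For $6\le d=o(n)$, its binary logarithm is asymptotic to the
least redundancy of a binary linear code of length $n/2$ and distance $d/2$.
\end{abstract}

\section{Introduction}

In Wyner's wiretap model \cite{Wyner}, Alice hides her message from an
eavesdropper, Eve, by sending a random element of a coset. On the Gaussian
channel the cosets are those of a lattice $\Lambda$. Belfiore and Oggier
\cite{BO} measured the advantage of $\Lambda$ over $\Z^n$ by a ratio of theta
series, the secrecy function $\Xi_\Lambda$. Its supremum is the secrecy gain
$\chi_\Lambda$.

Belfiore and Sol\'e \cite{BS} evaluated this ratio for extremal even unimodular
lattices. They also deduced from the Siegel--Weil formula that some even
unimodular lattices have gain at least about $1.086^n/2$; see also \cite{OSB}.
Their argument does not say which lattices have a large gain, or how small the
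gain of a given construction can be.

Exact gains are known for several extremal lattices \cite{EH} and in small
dimensions \cite{LO}, and many lattices from codes are treated in \cite{BLY}.
General lower bounds are scarce. The inequality $\Xi_\Lambda\ge1$ is a case of a
conjecture of Regev and Stephens-Davidowitz \cite{RSD}, studied for unimodular
lattices in \cite{BL}. It is known for unimodular lattices of dimension at most
$32$ \cite{K32} and for extremal ones \cite{SDS}. The work closest to ours is
that of Kominers \cite{Kom}. He proved $\Xi_\Lambda\ge1$ for the Construction~A
lattices of all binary self-dual codes, with equality only for $\Z^n$.

For the same class of lattices, we replace the bound $1$ by the following
results.
\begin{itemize}
\item The gain measures the distance to the cubic lattice. If $\iota$ is the
least index in $\Lambda$ of its intersection with a copy of $\Z^n$, then
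$\iota^{1/4000}\le\chi_\Lambda\le\iota$ (Theorem~\ref{thm:index}). Also,
$\chi_\Lambda\ge4/3$ unless $\Lambda\cong\Z^n$ (Theorem~\ref{thm:gap}).
\item Let $g(n,d)$ be the smallest gain over self-dual codes of length $n$ and
minimum distance at least $d$, with $d$ even. For fixed $d\ge4$ it has order
$n^{\lfloor(d-2)/4\rfloor}$. For $d=4,6,8$ our lower bounds are asymptotic to
$2$, $n/2$ and $n$, and they are attained asymptotically along infinite
sequences of lengths (Theorem~\ref{thm:fixed}).
\item If $6\le d=o(n)$, then $\log_2 g(n,d)$ is asymptotic to the least
redundancy of a binary linear code of length $n/2$ and distance $d/2$
(Theorem~\ref{thm:growing}).
\end{itemize}
So the worst lattices of this class come from the best codes of half the length.
The proofs start from the fact that two words of a self-dual code which share
one coordinate must share another. This lets us apply a stability theorem for
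intersecting families of sets.

Section~\ref{sec:not} fixes notation and recalls the results we use.
Section~\ref{sec:gain} proves the main inequality, and Section~\ref{sec:asy}
derives the behavior of $g(n,d)$. Section~\ref{sec:back} discusses the operating
point of the channel.

\section{Notations and earlier results\label{sec:not}}

\subsection{Theta series and secrecy gain}

Logarithms are to base $2$. For a lattice $\Lambda$ and $y>0$, put
$\Theta_\Lambda(y)=\sum_{x\in\Lambda}e^{-\pi y\|x\|^2}$. We write
$\vartheta_i(y)$ for the Jacobi theta functions at $q=e^{-\pi y}$.

\begin{definitn}
For a unimodular lattice $\Lambda\subset\mathbb{R}^n$, let
\[
\Xi_\Lambda(y)=\frac{\vartheta_3(y)^n}{\Theta_\Lambda(y)},\qquad
\chi_\Lambda=\sup_{y>0}\Xi_\Lambda(y).
\]
Let $\iota(\Lambda)$ be the minimum of $[\Lambda:\Lambda\cap Z]$ over all
lattices $Z\subset\mathbb{R}^n$ isometric to $\Z^n$.
\end{definitn}

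It is conjectured in \cite{BS} that the supremum is attained at $y=1$. We do not
use this conjecture.

The lattice $S=\Lambda\cap Z$ has the same index in $\Lambda$ and in $Z$. By
Poisson summation, the Gaussian sum over a coset of $S$ is at most $\Theta_S$.
Hence $\Theta_Z\le[Z:S]\,\Theta_S\le[Z:S]\,\Theta_\Lambda$, and
\begin{equation}
\chi_\Lambda\le\iota(\Lambda).\label{eq:upper}
\end{equation}

\subsection{Lattices from codes}

All codes are binary and linear. The weight of a word $c$ is $|c|$, and
$W_C(t)=\sum_{c\in C}t^{|c|}$. For a self-dual code $C$ of length $n=2N$,
Construction~A \cite{CS} gives the unimodular lattice
\[
\Lambda_C=2^{-1/2}\{x\in\Z^n:\ x\bmod 2\in C\}.
\]
These are exactly the unimodular lattices that contain $n$ orthogonal vectors of
squared length $2$. We write $\chi_C$ for the gain of $\Lambda_C$.

Put $t=\vartheta_2(2y)/\vartheta_3(2y)$. The classical identities
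$\Theta_{\Lambda_C}(y)=\vartheta_3(2y)^nW_C(t)$ and
$\vartheta_3(y)^2=\vartheta_3(2y)^2+\vartheta_2(2y)^2$ give (see
\cite{BLY,Kom})
\begin{equation}
\Xi_{\Lambda_C}(y)=G_C(t)\triangleq\frac{(1+t^2)^N}{W_C(t)}.\label{eq:G}
\end{equation}
The range of $t$ is $(0,1)$, and $y=1$ corresponds to $t=\sqrt2-1$. Thus
$\chi_C=\sup_{0<t<1}G_C(t)$.

\subsection{Redundancy of linear codes}

The redundancy of a code is its length minus its dimension. For $\delta\ge2$,
let $r(M,\delta)$ be the least redundancy of a code of length $M$ whose nonzero
words all have weight at least $\delta$. Shortening shows that $r(M,\delta)$ is
nondecreasing in $M$. Direct sums show that it is subadditive in $M$.

Let $V(M,j)=\sum_{i\le j}\binom Mi$, so that $V(M,j)\le(3M/j)^j$ for
$1\le j\le M$. Put $\ell=\lfloor(\delta-1)/2\rfloor$. For $M\ge\delta$, the
sphere-packing and Gilbert--Varshamov bounds \cite{MS} give
\begin{align}
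2^{r(M,\delta)}&\ge S_\delta(M)\triangleq
\begin{cases}\binom M\ell,&\delta\text{ odd},\\[2pt]
2\binom{M-1}\ell,&\delta\text{ even},\end{cases}\label{eq:ham}\\
r(M,\delta)&\le\delta\log(3M/\delta).\label{eq:gv}
\end{align}

\subsection{Intersecting families}

A family of sets is \emph{intersecting} if any two members, equal or not, have a
common element. We use the following theorem of Frankl and Wang \cite{FW}, which
follows work of Dinur and Friedgut \cite{DF} and Kupavskii \cite{Kup}.

\emph{If $M>36K$ and $\mathcal{F}$ is an intersecting family of $K$-subsets of
an $M$-set, then some point is missed by at most $\binom{M-3}{K-2}$ members of
$\mathcal{F}$.}

Let $\mu_p$ be the law of a random set $S$ that contains each point
independently with probability $p$. A standard limit argument transfers the
theorem to $\mu_p$.

\begin{lemma}\label{lem:fw}
Let $0<p<1/36$. Let $\mathcal{F}$ be an intersecting family of subsets of a
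finite set $E\neq\emptyset$, closed under taking supersets. Then
$\mu_p(S\in\mathcal{F}\mid j\notin S)\le p^2$ for some $j\in E$.
\end{lemma}

\begin{IEEEproof}
Embed $E$ in an $M$-set and let $K=\lfloor pM\rfloor$. The $K$-sets $S$ with
$S\cap E\in\mathcal{F}$ form an intersecting family. Let $j_M$ be the point
given by the theorem. As $M\to\infty$, the trace of a uniform $K$-set on a
bounded number of points tends in law to $\mu_p$, and
$\binom{M-3}{K-2}/\binom MK\to p^2(1-p)$.

If some $j\in E$ equals $j_M$ infinitely often, the limit is the claim.
Otherwise $j_M\notin E$ for large $M$, and the limit gives
$\mu_p(\mathcal{F})\le p^2$. Then any $j\in E$ works, since $\mathcal{F}$ is
closed under supersets.
\end{IEEEproof}

\section{The secrecy gain of lattices from self-dual codes\label{sec:gain}}

\subsection{Definitions}

\begin{definitn}
A \emph{pairing} $P$ is a set of disjoint pairs of coordinates. Let $R_P$ be the
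code spanned by the words of weight two supported on these pairs. The
\emph{defect} of $P$ in $C$ is
\[
\df_C(P)=|P|-\dim(C\cap R_P).
\]
Let $k(C)$ be the least defect of a pairing that covers all coordinates.
\end{definitn}

The code $C\cap R_P$ is obtained by writing twice each symbol of a code of
length $|P|$ and redundancy $\df_C(P)$. So, if $C$ has minimum distance at least
$2\delta$,
\begin{equation}
\df_C(P)\ge r(|P|,\delta).\label{eq:defr}
\end{equation}
If $P$ covers all coordinates, then $\Lambda_{R_P}\cong\Z^n$, and this lattice
meets $\Lambda_C$ with index $2^{\df_C(P)}$. Adding a pair to a pairing raises
the defect by at most one. Therefore, for every pairing $P$,
\begin{equation}
\log\iota(\Lambda_C)\le k(C)\le\df_C(P)+N-|P|.\label{eq:k}
\end{equation}

There are two ways to remove a pair $\{i,j\}$ from a self-dual code $C$. Let $v$
be the word with support $\{i,j\}$, and let $P$ be a pairing of other
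coordinates.

If $v\in C$, then $C=C'\oplus\{00,11\}$ with $C'$ self-dual, and
\begin{equation}
G_C=G_{C'},\quad\df_C(P\cup\{ij\})=\df_{C'}(P).\label{eq:split}
\end{equation}

If $v\notin C$, we use the classical \emph{subtraction} \cite{CP}. Keep the
words with $c_i=c_j$, delete these two coordinates, and call the result $C/ij$.
Since $v\notin C=C^\perp$, the condition $c_i=c_j$ has codimension one and the
deletion is injective. Inner products are unchanged, so $C/ij$ is self-dual. The
deletion maps $C\cap R_{P\cup\{ij\}}$ onto $(C/ij)\cap R_P$, whence
\begin{equation}
\df_C(P\cup\{ij\})=\df_{C/ij}(P)+1.\label{eq:sub}
\end{equation}

\subsection{Two local estimates}

Fix $0<t<1$ and a self-dual code $C$ of length $2N$. Draw $c\in C$ with
probability $t^{|c|}/W_C(t)$, and define $h_i\ge0$ by
\[
\Pr(c_i=0)=\frac1{1+th_i}.
\]
For two coordinates $i\ne j$ and $a,b\in\{0,1\}$, put
\begin{gather*}
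Z_{ab}=\sum_{c\in C:\ c_i=a,\ c_j=b}t^{|c|-a-b},\\
\alpha=\frac{Z_{10}}{Z_{00}},\qquad\beta=\frac{Z_{01}}{Z_{00}},\qquad
\gamma=\frac{Z_{11}}{Z_{00}}.
\end{gather*}
Then
\begin{equation}
h_i=\frac{\alpha+t\gamma}{1+t\beta},\qquad
h_j=\frac{\beta+t\gamma}{1+t\alpha}.\label{eq:h}
\end{equation}
The function $x\mapsto(x+t\gamma)(1+tx)$ is strictly increasing for $x\ge0$, so
\begin{equation}
h_i\ge h_j\iff\alpha\ge\beta.\label{eq:order}
\end{equation}
When $C/ij$ is defined, its weight enumerator is $Z_{00}+Z_{11}$. Hence
\begin{equation}
\frac{G_C(t)}{G_{C/ij}(t)}
=\frac{(1+t^2)(1+\gamma)}{1+t\alpha+t\beta+t^2\gamma}.\label{eq:ratio}
\end{equation}

The first estimate is a case of Griffiths' second inequality. We include
Ginibre's proof \cite{Gin}.

\begin{lemma}\label{lem:gks}
We have $\gamma\ge\alpha\beta$ for all $i\ne j$. If $h_i\le h$ for all $i$, then
$W_C(t)\le(1+th)^N$.
\end{lemma}

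\begin{IEEEproof}
Let $\phi,\psi$ be characters of $\F_2^n$. Write two independent samples as $c$
and $c+w$. Then $2W_C(t)^2\operatorname{Cov}(\phi,\psi)$ equals
\[
\sum_{w\in C}(1-\phi(w))(1-\psi(w))\,t^{|w|}
\sum_{c\in C}(\phi\psi)(c)\prod_{l:\,w_l=0}t^{2c_l}.
\]
Each factor $t^{2c_l}$ is a nonnegative combination of $1$ and $(-1)^{c_l}$, and
every character has a nonnegative sum over $C$. So the covariance is
nonnegative. For $\phi=(-1)^{c_i}$ and $\psi=(-1)^{c_j}$ this says
$\gamma\ge\alpha\beta$.

The indicator that $c$ vanishes on a given set is a nonnegative combination of
characters. Any two such events are therefore nonnegatively correlated. For an
information set $I$, which has $N$ elements, we obtain
\[
\frac1{W_C(t)}=\Pr(c|_I=0)\ge\prod_{i\in I}\Pr(c_i=0)\ge(1+th)^{-N}.
\]
\end{IEEEproof}

The second estimate uses self-orthogonality. It gives every coordinate a partner
without which it is rarely nonzero.

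\begin{lemma}\label{lem:partner}
Let $t\le1/72$. For each coordinate $i$ there is $j\ne i$ such that
$\alpha\le4t^2$.
\end{lemma}

\begin{IEEEproof}
Let $E$ be the set of coordinates other than $i$. Let $\mathcal{F}$ consist of
the sets $S\subseteq E$ such that some $c\in C$ with $c_i=1$ is supported in
$S\cup\{i\}$. The supports of two such words have an intersection of even size
that contains $i$. So $\mathcal{F}$ is intersecting. Take $j$ from
Lemma~\ref{lem:fw} with $p=2t/(1+t)<1/36$.

Let $E'=E\setminus\{j\}$. For $S\subseteq E'$, let $C_S$ be the subcode
supported in $S$. The words with $c_i=1$ that are supported in $S\cup\{i\}$ form
a coset of $C_S$ if $S\in\mathcal{F}$. There are none otherwise. For
$X\subseteq E'$ we have
\[
t^{|X|}=\sum_{X\subseteq S\subseteq E'}t^{|S|}(1-t)^{|E'|-|S|}.
\]
Insert this in $Z_{00}$ and $Z_{10}$, as in the expansions of Fortuin and
Kasteleyn \cite{FK} and Greene \cite{Gr}. With $f(S)=2^{-|S|}|C_S|$, the result
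is
\[
\alpha=\frac{\mathbb{E}[1_{\mathcal{F}}f]}{\mathbb{E}[f]},
\]
where the expectations are for $\mu_p$ on $E'$.

Adding a point to $S$ at most doubles $|C_S|$, so $f$ is nonincreasing. The
function $1_{\mathcal{F}}$ is nondecreasing. By Harris' inequality \cite{Har},
two such functions are nonpositively correlated under a product measure. Thus
$\alpha\le\mu_p(S\in\mathcal{F}\mid j\notin S)\le p^2\le4t^2$.
\end{IEEEproof}

\subsection{The main inequality}

\begin{proposition}\label{prop:main}
Let $0<t\le1/72$ and $0\le u\le1-8t$. Every self-dual code $C$ of length $2N$
has a pairing $P$ such that
\begin{equation}
G_C(t)\ge(1+u)^{\df_C(P)}
\left(\frac{1+t^2}{1+ut^2+4t^3}\right)^{N-|P|}.\label{eq:main}
\end{equation}
\end{proposition}

\begin{IEEEproof}
We use induction on $N$, the case $N=0$ being trivial. If $C$ has a word of
weight two, the claim follows from (\ref{eq:split}). If $h_i\le ut+4t^2$ for all
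$i$, it follows from Lemma~\ref{lem:gks} with $P=\emptyset$.

In the remaining case, choose $i$ with $h_i$ maximal, so that $h_i>ut+4t^2$.
Take $j$ from Lemma~\ref{lem:partner}. By (\ref{eq:order}),
$\beta\le\alpha\le4t^2$. By (\ref{eq:h}), $t\gamma\ge h_i-\alpha>ut$, so
$\gamma>u$. The right side of (\ref{eq:ratio}) increases with $\gamma$.
Therefore
\[
\frac{G_C(t)}{G_{C/ij}(t)}\ge\frac{(1+t^2)(1+u)}{1+t^2(u+8t)}\ge1+u.
\]
Add $\{i,j\}$ to the pairing obtained for $C/ij$. The number of unpaired
coordinates stays the same, and the defect rises by one by (\ref{eq:sub}). This
proves (\ref{eq:main}).
\end{IEEEproof}

\subsection{Distance to the cubic lattice}

\begin{theorem}\label{thm:index}
For every binary self-dual code $C$ we have
$2^{k(C)/4000}\le\chi_C\le2^{k(C)}$, and
\[
\boxed{\iota(\Lambda_C)^{1/4000}\le\chi_C\le\iota(\Lambda_C)}
\]
\end{theorem}

\begin{IEEEproof}
Take $u=t^2$ in Proposition~\ref{prop:main}. Both bases in (\ref{eq:main}) are
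then at least $1+t^2-5t^3$. By (\ref{eq:k}),
\[
G_C(t)\ge(1+t^2-5t^3)^{k(C)}\qquad(0<t\le1/72).
\]
At $t=1/72$ the base is $1+67/72^3>1.000179>2^{1/4000}$. The other inequalities
follow from (\ref{eq:upper}) and (\ref{eq:k}).
\end{IEEEproof}

So a sequence of lattices $\Lambda_C$ has exponentially growing gain if and only
if $k(C)$ grows linearly with $n$. By (\ref{eq:ham}) and (\ref{eq:defr}), this
holds for \emph{every} sequence of self-dual codes whose minimum distance grows
linearly.

No bound $\chi_\Lambda\ge\iota(\Lambda)^c$ with $c>0$ holds for all unimodular
lattices. Indeed, $\Xi_\Lambda(y)=\Xi_\Lambda(1/y)$ and $\Theta_\Lambda\ge1$
give $\chi_\Lambda\le\vartheta_3(1)^n$. By Hermite normal forms, a lattice has
at most $J^{2n}$ sublattices of index $J$, and by duality as many superlattices.
So at most $J^{4n+1}$ isometry classes have $\iota\le J$. Such a bound would
leave only $2^{O(n^2)}$ classes, whereas the mass formula gives
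$n^{\Omega(n^2)}$ \cite[Ch.~16]{CS}.

\subsection{The Gosset lattice gives the first value above one}

\begin{theorem}\label{thm:gap}
If $C$ is a binary self-dual code and $\Lambda_C\not\cong\Z^n$, then
\[
\boxed{\chi_C\ge\Xi_{\Lambda_C}(1)\ge\tfrac43}
\]
Both inequalities are equalities for $E_8\oplus\Z^{n-8}$.
\end{theorem}

\begin{IEEEproof}
Let $t=\sqrt2-1$. By the MacWilliams identity,
$\sum_{c\in C}\prod_lf_l(c_l)$ is unchanged when every
$f_l:\F_2\to\mathbb{R}$ is replaced by its normalized Hadamard transform. This
transform fixes $(1,t)$ and negates $(-t,1)$. Take $f_i=(-t,1)$ and $f_l=(1,t)$
for $l\ne i$. The sum must vanish, which means that $h_i=t$ for every $i$.

By (\ref{eq:order}), $\alpha=\beta$ for every pair. The numerator of
(\ref{eq:ratio}) minus its denominator is
\[
(t-\alpha)(t-\beta)+\gamma-\alpha\beta,
\]
which is nonnegative by Lemma~\ref{lem:gks}. So $G_C(t)\ge G_{C/ij}(t)$.

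Call a self-dual code trivial if it is of the form $R_P$. We show by induction
on $n$ that $G_C(t)\ge4/3$ for nontrivial $C$. By (\ref{eq:split}) and the last
inequality, we may assume that $C$ has no word of weight two and that every
$C/ij$ is trivial. The first condition forces $n>4$.

The words of weight two of $C/ij$ lift to words of weight four through $i$ and
$j$. So any three coordinates lie in a word of weight four, and this word is
unique. The words of weight four through a fixed coordinate then define a
Steiner triple system on the other $n-1$ coordinates. Any two triples meet, by
orthogonality. A point outside a given triple therefore lies on exactly three
triples, and $n-2=6$.

Thus $C$ has length $8$ and $14$ words of weight four, so
$W_C(x)=1+14x^4+x^8$ and $\Lambda_C\cong E_8$. For this code,
\[
\frac1{G_C(x)}=1-\frac{4x^2(1-x^2)^2}{(1+x^2)^4}\ge\frac34,
\]
with equality at $x=\sqrt2-1$.
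\end{IEEEproof}

\section{Asymptotic analysis\label{sec:asy}}

Throughout this section $n=2N$ and $d=2\delta\ge4$. Recall that $g(n,d)$ is the
minimum of $\chi_C$ over self-dual codes of length $n$ and minimum distance at
least $d$.

\subsection{From a small gain to a good code}

We now take $u$ close to $1$, so that each unit of defect in (\ref{eq:main}) is
worth a factor close to $2$.

\begin{lemma}\label{lem:lower}
Let $C$ be self-dual of length $2N$ and minimum distance at least $2\delta$, and
let $0<t\le1/72$. There is an integer $m$ with $0\le m\le N$ such that
\[
m\le t^{-3}\log\chi_C,\qquad r(N-m,\delta)\le(1+7t)\log\chi_C.
\]
\end{lemma}

\begin{IEEEproof}
Apply Proposition~\ref{prop:main} with $u=1-8t$, and put $m=N-|P|$. The two
bases in (\ref{eq:main}) satisfy
\begin{gather*}
\log(2-8t)\ge1-6.12\,t\ge\frac1{1+7t},\\
\frac{1+t^2}{1+t^2-4t^3}\ge1+t^3\ge2^{t^3}.
\end{gather*}
Hence $\log\chi_C\ge\df_C(P)/(1+7t)+t^3m$. Now use (\ref{eq:defr}).
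\end{IEEEproof}

\subsection{From a good code to a small gain}

The examples come from a twisted form of the $|u|u+v|$ construction \cite{MS}.
The twist removes the usual requirement $B^\perp\subseteq B$.

\begin{lemma}\label{lem:constr}
Let $B$ be a code of length $N$, redundancy $\rho$ and minimum distance at least
$\delta$. Suppose that every nonzero word of $B^\perp$ has even weight at least
$2\delta$. Then $g(2N,2\delta)\le2^\rho$.
\end{lemma}

\begin{IEEEproof}
Let $a_1,\dots,a_\rho$ be a basis of $B^\perp$. Choose $x_i\in\F_2^N$ such that
$x_i\cdot a_j=a_i\cdot a_j$ for $i<j$, and $x_i\cdot a_j=0$ for $i\ge j$. Let
$C$ be spanned by the words $(b,b)$ with $b\in B$ and the words
$v_i=(x_i,x_i+a_i)$.

This code has dimension $N$. We have $(b,b)\cdot v_i=b\cdot a_i=0$ and
\[
v_i\cdot v_j=x_i\cdot a_j+x_j\cdot a_i+a_i\cdot a_j=0,
\]
where the case $i=j$ uses that $|a_i|$ is even. So $C$ is self-dual.

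Every word of $C$ has the form $(x,x+a)$ with $a\in B^\perp$. If $a\neq0$, its
weight is at least $|a|\ge2\delta$. If $a=0$, it is $(b,b)$ with $b\in B$. So
the minimum distance is at least $2\delta$. Pairing the two halves gives
$k(C)\le\rho$, and hence $\chi_C\le2^\rho$.
\end{IEEEproof}

\subsection{Fixed minimum distance}

\begin{theorem}\label{thm:fixed}
Fix an even $d\ge4$ and let $\ell=\lfloor(d-2)/4\rfloor$. Put $\epsilon=2$ if
$4\mid d$, and $\epsilon=1$ otherwise. As $n\to\infty$ through even integers,
\[
\boxed{(1-o(1))\,\frac{\epsilon}{\ell!}\left(\frac n2\right)^{\ell}
\le g(n,d)\le O_d(n^{\ell})}
\]
For $d=4,6,8$ and the lengths in Table~\ref{tab:sharp}, $g(n,d)$ is asymptotic
to $2$, $n/2$ and $n$ respectively.
\end{theorem}

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$d$ & $n$ & Code $B$ & $2^\rho$\\
\hline\hline
$4$ & $4j$, $j\ge2$ & even weight & $2$\\
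\hline
$6$ & $2^j-2$, $j\ge5$ & Hamming & $n/2+1$\\
\hline
$8$ & $2^j$, $j\ge5$ & extended Hamming & $n$\\
\hline
\end{tabular}
\medskip
\caption{Families that attain the lower bound asymptotically\label{tab:sharp}}
\end{table}

\begin{IEEEproof}
\emph{Lower bound.} Note that $S_\delta(N)\sim\epsilon N^\ell/\ell!$. We may
assume $\chi_C\le S_\delta(N)$, so that $\log\chi_C=O(\log N)$. Apply
Lemma~\ref{lem:lower} with $t=(\log N)^{-2}$. Then $m=O(\log^7N)$ and
$\chi_C^{7t}=1+o(1)$. By (\ref{eq:ham}),
\[
(1+o(1))\chi_C\ge S_\delta(N-m)=(1-o(1))S_\delta(N).
\]

\emph{Upper bound.} The codes in Table~\ref{tab:sharp} satisfy the hypotheses of
Lemma~\ref{lem:constr}, which proves the last assertion.

For general $d$ and large $N$, let $\nu=\lceil\log N\rceil$. Choose an
$\F_2$-subspace $U\subset\F_{2^\nu}$ of dimension $2\delta$. Let $T$ be a union
of cosets of $U$ with $0\le N-|T|<4^\delta$. Let $A\subseteq\F_2^T$ be spanned
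by the constant $1$ and the functions $x\mapsto\operatorname{Tr}(\lambda x^j)$,
for $\lambda\in\F_{2^\nu}$ and odd $j<2\ell$. Then $\dim A\le\ell\nu+1$. The
code $A^\perp$ is a shortened extended BCH code, with minimum distance at least
$2\ell+2\ge\delta$ \cite{MS}.

On each coset of $U$, a word of $A$ is a Boolean polynomial of degree at most
$\delta$ in $2\delta$ variables. By the standard properties of Reed--Muller
codes, its weight there is even, and is either $0$ or at least
$2^\delta\ge2\delta$. So $B=A^\perp$ satisfies the hypotheses of
Lemma~\ref{lem:constr} in length $|T|$.

To add one coordinate, choose a word $v$ of odd weight at distance at least
$2\delta$ from $A$. It exists for large $N$ because $|A|\,V(N,2\delta)$ is
polynomial in $N$. Replace $A$ by the span of $A\times\{0\}$ and $(v,1)$. The
new dual is $\{(b,b\cdot v):b\in B\}$, so the hypotheses still hold. After fewer
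than $4^\delta$ steps the length is $N$, and
$\rho\le\ell\nu+1+4^\delta$. Thus $2^\rho=O_d(n^\ell)$.
\end{IEEEproof}

For the extended Hamming code we may take all $x_i=0$. The code $C$ is then
doubly even, so the bound for $d=8$ is attained asymptotically by even
unimodular lattices.

\subsection{Growing minimum distance}

\begin{theorem}\label{thm:growing}
There are absolute constants $c_0,c_1$ such that, for all even $d\ge6$ and even
$n\ge c_0d$,
\[
\boxed{\left|\log g(n,d)-r\!\left(\tfrac n2,\tfrac d2\right)\right|
\le c_1d\log\log\tfrac nd}
\]
In particular, $\log g(n,d)\sim r(n/2,d/2)$ whenever $d\ge6$ and $n/d\to\infty$.
\end{theorem}

\begin{IEEEproof}
Put $L=\log(N/\delta)$ and $r=r(N,\delta)$, and take $L$ larger than a suitable
absolute constant. Since $\delta\ge3$, we have $\delta/4\le\ell\le\delta/2$. So
(\ref{eq:ham}) and (\ref{eq:gv}) give
\begin{equation}
\delta L/4\le r\le2\delta L.\label{eq:r}
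\end{equation}
The second assertion therefore follows from the first.

\emph{Lower bound.} Let $C$ attain $g(n,d)$. We may assume $\log\chi_C\le r$.
Apply Lemma~\ref{lem:lower} with $t=1/L$. Then $m\le2\delta L^4$ and
$7t\log\chi_C\le14\delta$. Subadditivity, monotonicity and (\ref{eq:gv}) give
\begin{align*}
r&\le r(N-m,\delta)+r(m,\delta)\\
&\le\log\chi_C+14\delta+\delta\log(6L^4).
\end{align*}

\emph{Upper bound.} We modify an optimal code so that Lemma~\ref{lem:constr}
applies. Put
\[
M=2r,\quad V=V(M,2\delta),\quad s=\lceil\log V\rceil+2.
\]
By (\ref{eq:r}), $2\delta\le M\le N$ and $V\le(6L)^{2\delta}$. Hence
$s=O(\delta\log L)$.

Delete $M$ columns from a parity-check matrix of a code that attains
$r(N,\delta)$. This leaves an $r\times(N-M)$ matrix $H_0$ whose kernel has
minimum distance at least $\delta$. Form
\[
H=\begin{pmatrix}H_0&A_1\\0&A_2\end{pmatrix},
\]
where $A_1$ is $r\times M$ and $A_2$ is $s\times M$. Choose the rows of $A_1$
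and $A_2$ independently and uniformly, subject to every row of $H$ having even
weight. We exclude two events.

The first is that $A_2x=0$ for some nonzero $x$ of weight less than $\delta$.
Such an $x$ is not the all-one word, so $A_2x$ is uniform in $\F_2^s$. This
event has probability at most $V2^{-s}\le1/4$.

The second is that a nonempty sum of rows of $A_1$ and $A_2$ has weight less
than $2\delta$. Each such sum is uniform among the $2^{M-1}$ words of a given
parity. This event has probability at most
$2^{r+s}V2^{1-M}\le2^{2s-r-1}$, which is at most $1/4$ for large $L$ by
(\ref{eq:r}).

Fix $H$ for which neither event occurs, and let $B=\ker H$. A word of $B$ of
weight less than $\delta$ vanishes on the last $M$ coordinates because of $A_2$.
It then vanishes on the others because of $H_0$. The nonzero words of $B^\perp$,
the row space of $H$, have even weight at least $2\delta$. So
Lemma~\ref{lem:constr} gives $\log g(n,d)\le r+s$.
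\end{IEEEproof}

\section{Consequences for the wiretap channel\label{sec:back}}

\subsection{Operating point}

In the model of \cite{BO,BS}, Eve's noise variance is $\sigma_e^2=1/(2\pi y)$.
Using $\Lambda$ in place of $\Z^n$ divides the estimate of her probability of
correct decision by $\Xi_\Lambda(y)$. The lower bound of Theorem~\ref{thm:gap}
holds at $y=1$. That of Theorem~\ref{thm:index} is obtained at $t=1/72$, that
is, at $y\approx3.16$. Those of Theorems~\ref{thm:fixed} and~\ref{thm:growing}
are obtained at values of $y$ that grow slowly with $n/d$. These three theorems
bound the secrecy gain $\chi_C$, and we do not claim their lower bounds for
$\Xi_{\Lambda_C}(1)$.

\subsection{Flat secrecy functions}

The secrecy functions plotted in \cite{BS} have a peak at $y=1$ that narrows as
the dimension grows. The lattices of Table~\ref{tab:sharp} behave in the
opposite way.

Let $C$ be the code of Lemma~\ref{lem:constr}, let $w$ be the minimum distance
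of $B^\perp$, and put $\eta=\max(2t,1-t^2)/(1+t^2)<1$. By the MacWilliams
identity, the words $(b,b)$ contribute
\[
2^{-\rho}\sum_{a\in B^\perp}\left(\frac{1-t^2}{1+t^2}\right)^{|a|}
\]
to $1/G_C(t)$. For each nonzero $a\in B^\perp$, the words $(x,x+a)$ contribute
at most $(2t/(1+t^2))^{|a|}$, as we see by summing over all $x\in\F_2^N$. Hence
\[
2^{-\rho}\le\frac1{G_C(t)}\le2^{-\rho}+2^{\rho}\eta^{w}.
\]
In Table~\ref{tab:sharp} we have $2^\rho\le n$ and $w\ge n/4$. So
$\Xi_{\Lambda_C}(y)/2^\rho\to1$, uniformly for $y$ in any compact subset of
$(0,\infty)$. These lattices give asymptotically the same advantage at every
fixed noise level. They also show that the upper bounds of
Theorem~\ref{thm:index} are attained asymptotically.

\section{Conclusion}

For lattices from binary self-dual codes, the secrecy gain is small exactly when
the lattice shares a sublattice of small index with a copy of $\Z^n$. For
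$6\le d=o(n)$, finding the logarithm of the worst gain to first order is the
same problem as finding the least redundancy of a binary linear code to first
order. An asymptotic improvement for either problem carries over to the other.

We have not optimized the exponent $1/4000$; the lattice $E_8$ shows that it
cannot exceed $\log(4/3)\approx0.415$. Our proofs use the binary frame
throughout. We leave open whether bounds like those of Section~\ref{sec:asy}
hold for all unimodular lattices, with the minimum norm in the role of $d/2$.

\end{document}
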